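# Generalized Representers via Maximal Gains: A Corrected Characterization with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A *generalized representer* scores a training sample by a global importance times a Mercer kernel. The main theorem of Tsai, Yeh and Ravikumar states that five axioms characterize these explanations. We show that the statement is false in both directions, so it cannot be proved as printed. We then amend three of the axioms and prove the characterization with its conclusion unchanged: real importances of either sign, a continuous positive-definite kernel, and equality at every test point. The proof rests on two formulas, a maximum of products for the importances and the Nyström formula for the kernel. We also determine exactly when each printed implication holds, and which explanations the original axioms describe.

## 1 Introduction

Sample based explanations trace the prediction of a model back to its training data. Influence functions [2] and representer points [3] are two well-known examples, and axioms offer a principled way to choose among such methods. Tsai, Yeh and Ravikumar [1] proposed five axioms and stated that they hold exactly for the *generalized representers*, which are products of a global importance and a kernel similarity (Theorem 7 of the arXiv version).

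That statement needs a correction. A generalized representer with negative importances can violate the axioms. Conversely, the axioms admit explanations that no Mercer kernel represents, for two independent reasons. Proposition 2 gives all three counterexamples.

In this work, we give a short proof of a corrected characterization, Theorem 6. It keeps the conclusion of [1] and makes no assumption on the model, the data, or the rank of the kernel. Since it is an equivalence, every other correct axiomatization of this class is logically equivalent to it. It also yields each printed implication in every case where that implication is true (Corollary 7).

### 1.1 Related work

**Axioms for sample based explanations:** The closest work is [1], to which the framework and the five axioms are due. Wang et al. [4] reuse the axioms for time series imputation. We know of no earlier correction. Our verification of the cycle axiom for representers is the same as in [1], and the supplementary Propositions 8 and 9 adapt its path products.

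**Diagonal scaling of matrices:** The cycle axiom is Kolmogorov's reversibility criterion [5]. It is classical that this condition and sign symmetry characterize the matrices that a positive diagonal scaling makes symmetric [6]. The usual proof spreads weights from a root in each connected component and checks that they are consistent [7, Proposition 20]. We use longest-path potentials instead, a standard device for scaling *inequalities* [8, 9]. Here two opposite inequalities give the equality we need.

**Kernel completion:** Our kernel is given by the Nyström formula [10]. The condition that makes it exact is the range condition in Albert's criterion for semidefinite block matrices [11]. None of these tools is new. Our contribution is the corrected statement and their use in its proof, which assumes only elementary linear algebra.

## 2 Problem Definition

Fix a model $f$ and training samples $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb R^d\times\mathbb R$. Inputs may repeat. An explanation assigns to each sample a function $\phi_i(x)=\phi(f,x_i\to x)$ of the test point $x\in\mathbb R^d$. We write
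$$a_{ij}=\phi_i(x_j),\qquad I=\{i\in[n]:a_{ii}\neq0\},$$
and call the samples in $I$ *active*.

A *Mercer kernel* is a continuous symmetric function $K:\mathbb R^d\times\mathbb R^d\to\mathbb R$ whose Gram matrices are all positive semidefinite. This is the meaning of "continuous positive-definite kernel" in [1]. The explanation is a *generalized representer* if
$$\phi_i(x)=\alpha_iK(x_i,x)\qquad\text{for all } i\in[n],\ x\in\mathbb R^d, \tag{1}$$
for some $\alpha\in\mathbb R^n$ and some Mercer kernel $K$. Both may depend on $f$ and $\mathcal D$, as they do in the examples of [1]. We prove the characterization for each $\mathcal D$ separately, so it also holds when both sides are quantified over all $\mathcal D$.

## 3 Axioms for Sample based Explanations

We first recall the axioms of [1] in our notation.

**Definition 1 (Original Axioms).**

- **(A1) Continuity.** Each $\phi_i$ is continuous.
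- **(A2) Self-explanation.** If $a_{ii}=0$, then $\phi_i\equiv0$.
- **(A3) Symmetric zero.** For $i,j\in I$, if $a_{ij}=0$, then $a_{ji}=0$.
- **(A4) Symmetric cycle.** For all indices $t_0,\dots,t_m$ with $t_m=t_0$, we have $\prod_{l=1}^m a_{t_{l-1}t_l}=\prod_{l=1}^m a_{t_lt_{l-1}}$.
- **(A5) Irreducibility.** For every nonempty $T\subseteq[n]$, we have $\det(a_{ij})_{i,j\in T}\ge0$.

The theorem of [1] asserts that these axioms hold for every training set iff Eqn. (1) holds. To test it, take disjoint open balls $U_1,U_2,U_3$ with centers $p_1,p_2,p_3$. Let $u_r$ be continuous, positive on $U_r$ and zero elsewhere, with $u_r(p_r)=1$. For $\varepsilon=\pm1$, put
$$\psi_\varepsilon(x,z)=u_1(x)\big(u_1(z)+u_2(z)+u_3(z)\big)+u_2(x)\big(\varepsilon u_1(z)+u_2(z)\big).$$

**Proposition 2 (Counterexamples).**

*(a) The generalized representer $\phi_i(x)=-e^{-\|x_i-x\|^2}$ violates (A5).*

*(b) For either sign $\varepsilon$, the explanation $\phi_i=\psi_\varepsilon(x_i,\cdot)$ satisfies (A1)–(A5) on every training set. It is not a generalized representer on any training set containing $p_1$ and $p_2$.*

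Each of the three examples calls for one amendment. Let $\sigma_i=-1$ if $a_{ii}<0$, and $\sigma_i=1$ otherwise. Define the *oriented scores*
$$g_i=\sigma_i\phi_i,\qquad b_{ij}=g_i(x_j).$$
Under (A5) every $a_{ii}$ is nonnegative, and orientation changes nothing.

**Definition 3 (Group Self-Explanation Axiom, A2′).** For every nonempty $T\subseteq[n]$, a linear combination of $\{\phi_i\}_{i\in T}$ that vanishes on $\{x_j\}_{j\in T}$ vanishes everywhere.

For a single sample this is (A2). It excludes $\psi_{1}$, in which two samples have identical scores at $p_1$ and $p_2$ but different scores at $p_3$.

**Definition 4 (Symmetric Sign Axiom, A3′).** For $i,j\in I$, the numbers $b_{ij}$ and $b_{ji}$ are both positive, both negative, or both zero.

This extends (A3) from zeros to signs. It excludes $\psi_{-1}$, in which $p_1$ supports $p_2$ while $p_2$ opposes $p_1$.

**Definition 5 (Oriented Irreducibility Axiom, A5′).** For every nonempty $T\subseteq[n]$, we have $\det(b_{ij})_{i,j\in T}\ge0$.

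This is weaker than (A5). It admits negative importances, which the loss derivatives used in [1] routinely produce.

**Theorem 6.** *An explanation satisfies (A1), (A2′), (A3′), (A4) and (A5′) iff it has the form of Eqn. (1) for some $\alpha\in\mathbb R^n$ and some Mercer kernel $K$.*

The theorem gives the exact scope of the two implications stated in [1].

**Corollary 7.**

*(a) Every generalized representer satisfies (A1)–(A4). It satisfies (A5) iff its importances can be chosen nonnegative.*

*(b) An explanation satisfying (A1)–(A5) is a generalized representer iff it satisfies (A2′) and $a_{ij}a_{ji}\ge0$ for all $i,j$. Here (A2′) can be omitted when $(a_{ij})_{i,j\in I}$ is invertible.*

## 4 Deriving the Global Importance and the Kernel

We now give the two formulas behind Theorem 6. Appendix B.1 verifies them.

### 4.1 Global Importance: The Maximal Gain

A *chain* is a sequence $t_0,\dots,t_m$ in $I$, with $m\ge0$, such that every $b_{t_{l-1}t_l}$ is nonzero. Its *gain* is the product of the ratios $b_{t_{l-1}t_l}/b_{t_lt_{l-1}}$, where the empty product is $1$. For $i\in I$, set
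$$\beta_i=\max\{\text{gain of a chain starting at } i\}. \tag{2}$$
The global importance is $\alpha_i=\sigma_i\beta_i$ for $i\in I$, and $\alpha_i=0$ otherwise.

### 4.2 Kernel: The Nyström Formula

Collect the rescaled scores in the column vector $k(x)=(g_i(x)/\beta_i)_{i\in I}$, and let $S=(b_{ij}/\beta_i)_{i,j\in I}$. This matrix turns out to be symmetric and positive semidefinite. Let $S^+$ be its pseudoinverse, obtained by inverting its nonzero eigenvalues. The kernel is
$$K(x,z)=k(x)^\top S^+k(z). \tag{3}$$

**Comparison with the earlier argument:** The argument in [1] splits a graph into components, chooses reference points, and proves that path products do not depend on the path. It then defines a kernel in four cases, checks symmetry case by case with a second cycle computation, and appeals to Mercer's theorem.

Eqn. (2) involves no choices, so there is no consistency to check, and symmetry follows by prepending one index to a chain. The maximum argument needs positive ratios, but the conclusion of the theorem forces these anyway. Eqn. (3) is visibly continuous and positive semidefinite. It also defines the kernel at test points, which the construction in [1] does not do.

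## 5 Consequences of the Original Axioms

Two supplementary results keep Definition 1 unchanged. Neither is needed for Theorem 6. The first shows that the original axioms do produce a Mercer kernel, the same one for all training sets, when the explanation is regular enough.

**Proposition 8.** *Let $\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous, with $\psi(x,x)\neq0$ for all $x$. The explanation $\phi_i=\psi(x_i,\cdot)$ satisfies (A1)–(A5) on all finite training sets iff $\psi(x,z)=\alpha(x)K(x,z)$ for a positive continuous function $\alpha$ and a Mercer kernel $K$.*

In general, the original axioms allow indefinite kernels.

**Proposition 9.** *Suppose the training inputs are distinct. Then (A1)–(A5) hold iff $\phi_i=\alpha_iK(x_i,\cdot)$ for some $\alpha\in\mathbb R^n$ and some continuous symmetric $K$ such that:*

- *$K$ is positive semidefinite on $\{x_i:\alpha_i>0\}$ and negative semidefinite on $\{x_i:\alpha_i<0\}$;*
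- *$K(x_i,x_i)\neq0$ whenever $\alpha_i\ne0$.*

## 6 Conclusion and Future work

Generalized representers admit an axiomatic characterization close to the one proposed in [1], and both of their components can be written down directly from the scores. A natural next question is to find the corresponding axioms for vector-valued models, whose kernels are matrix-valued.

## A Overview

Section B.1 contains the whole proof of the main theorem. Sections B.2 and B.3 treat the counterexamples and the corollary. Sections B.4 and B.5 prove the supplementary results.

## B Proof of Theoretical Results

### B.1 Proof of Theorem 6

Assume the axioms. By (A2′), $\phi_i\equiv0$ for $i\notin I$, so Eqn. (1) holds for these samples with $\alpha_i=0$. If $I$ is empty, take $K=0$. Otherwise, use the formulas of Section 4.

**The matrix $S$ is symmetric.** Gains are defined and positive by (A3′). A chain that ends where it starts has gain $1$ by (A4), since orientation multiplies both sides of (A4) by the same sign. Cutting out the stretch between two occurrences of an index therefore preserves the gain. Hence there are only finitely many gains, and the maximum in Eqn. (2) exists.

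Let $i,j\in I$ with $b_{ij}\neq0$. Prepending $i$ to a best chain starting at $j$ gives
$$\beta_i\ge\frac{b_{ij}}{b_{ji}}\,\beta_j.$$
Exchanging $i$ and $j$ gives the reverse inequality. Thus $b_{ij}/\beta_i=b_{ji}/\beta_j$. If $b_{ij}=0$, this equality holds by (A3′).

**The function $K$ is a Mercer kernel.** The principal minors of $S$ are positive multiples of the determinants in (A5′), so they are nonnegative. Each lower coefficient of the monic polynomial $\det(t\,\mathrm{Id}+S)$ is a sum of such minors. The polynomial therefore has no positive root, and $S$ has no negative eigenvalue. (This is Sylvester's criterion.) So $S^+$ is symmetric and positive semidefinite. Since $k$ is continuous by (A1), Eqn. (3) defines a Mercer kernel.

**The kernel reproduces the scores.** For $j\in I$ we have $k(x_j)=Se_j$, where $e_j$ is the $j$th unit vector. If $Sc=0$, the function $c^\top k$ thus vanishes on $\{x_j\}_{j\in I}$, and by (A2′) it vanishes everywhere. So every $k(x)$ is orthogonal to the null space of $S$, which means that $SS^+k(x)=k(x)$. For $i\in I$ we get
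$$K(x_i,x)=e_i^\top SS^+k(x)=\frac{g_i(x)}{\beta_i}=\frac{\phi_i(x)}{\alpha_i}.$$
This is Eqn. (1).

**The converse.** Assume Eqn. (1). Then (A1) is immediate, and both sides of (A4) equal $\prod_l\alpha_{t_l}\prod_lK(x_{t_{l-1}},x_{t_l})$.

For (A2′), let $h=\sum_{i\in T}c_i\phi_i$ vanish on $\{x_j\}_{j\in T}$. Evaluate the quadratic form of $K$ with weights $c_i\alpha_i$ at the points $x_i$ and weight $t$ at a point $x$:
$$0\le\sum_{j\in T}c_j\alpha_jh(x_j)+2t\,h(x)+t^2K(x,x)=2t\,h(x)+t^2K(x,x).$$
This holds for all real $t$, so $h(x)=0$.

Finally, $g_i=|\alpha_i|K(x_i,\cdot)$ for every $i$. For active $i$ this follows from $K(x_i,x_i)>0$, and for inactive $i$ both sides vanish by (A2′). Since $\alpha_i\neq0$ on $I$, this identity gives (A3′). It also gives (A5′), because
$$\det(b_{ij})_{i,j\in T}=\Big(\prod_{i\in T}|\alpha_i|\Big)\det\big(K(x_i,x_j)\big)_{i,j\in T}\ge0.\qquad\blacksquare$$

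### B.2 Proof of Proposition 2

For (a), take $\alpha_i=-1$ and the Gaussian kernel. Then $a_{ii}=-1$, which violates (A5) for $T=\{i\}$.

**The examples in (b) satisfy the axioms.** Continuity is clear. If $x_i\notin U_1\cup U_2$, then $\phi_i\equiv0$. If $x_i\in U_r$ and $x_j\in U_s$ with $r,s\in\{1,2\}$, then
$$a_{ij}=u_r(x_i)M_{rs}u_s(x_j)\neq0,\qquad M=\begin{pmatrix}1&1\\ \varepsilon&1\end{pmatrix}.$$
This proves (A2) and (A3).

A cycle through an inactive sample makes both sides of (A4) zero. Any other cycle passes from $U_1$ to $U_2$ as often as from $U_2$ to $U_1$, so its two products agree.

A determinant in (A5) vanishes if $T$ contains an inactive sample, which gives a zero row, or two samples in one ball, which give proportional rows. Otherwise it is a positive multiple of $1$ or of $\det M=1-\varepsilon\ge0$.

**They are not generalized representers.** Let $x_1=p_1$ and $x_2=p_2$. For $\varepsilon=-1$, we have $b_{12}=1$ and $b_{21}=-1$, which violates (A3′). For $\varepsilon=1$, the function $\phi_1-\phi_2=u_3$ vanishes at $x_1$ and $x_2$ but not at $p_3$, which violates (A2′). Theorem 6 rules out Eqn. (1) in both cases. $\blacksquare$

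### B.3 Proof of Corollary 7

(a) Axioms (A2′) and (A3′) imply (A2) and (A3), so Theorem 6 gives (A1)–(A4). If $\alpha\ge0$, then $g_i=\phi_i$ for all $i$, and (A5′) is (A5). If (A5) holds, then $\phi_i=g_i=|\alpha_i|K(x_i,\cdot)$.

(b) Under (A5) we have $b_{ij}=a_{ij}$, so (A5′) holds. Given (A2) and (A3), axiom (A3′) says exactly that all $a_{ij}a_{ji}\ge0$. Now apply Theorem 6. Its proof uses (A2′) only for single samples, where it is (A2), and for null vectors of $S$. When $(a_{ij})_{i,j\in I}$ is invertible, $S$ has no nonzero null vector. $\blacksquare$

### B.4 Proof of Proposition 8

The factorization implies the axioms by Corollary 7(a). Conversely, (A5) gives $\psi(x,x)>0$ for all $x$. For each $x$, uniform continuity lets us fix points $0=q_0,\dots,q_m=x$ on the segment from $0$ to $x$ such that all $\psi(q_{l-1},q_l)$ and $\psi(q_l,q_{l-1})$ are positive. Put
$$P(x)=\prod_l\psi(q_{l-1},q_l),\qquad Q(x)=\prod_l\psi(q_l,q_{l-1}).$$
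Apply (A4) to the cycle that runs from $0$ to $x$ along these points, jumps to $z$, and returns to $0$ along the points fixed for $z$. This gives
$$P(x)\,\psi(x,z)\,Q(z)=Q(x)\,\psi(z,x)\,P(z). \tag{4}$$

With $\alpha=Q/P>0$, the function $K(x,z)=\psi(x,z)/\alpha(x)$ is therefore symmetric. For $x$ near a fixed $z$, we have $\alpha(x)=\alpha(z)\psi(x,z)/\psi(z,x)$, so $\alpha$ and $K$ are continuous. The Gram matrices of $K$ are positive semidefinite by (A5) and Sylvester's criterion. $\blacksquare$

### B.5 Proof of Proposition 9

Assume (A1)–(A5), so that $b_{ij}=a_{ij}$. For each $i\in I$, fix a chain ending at $i$ whose first index is as small as possible. Let $P_i$ and $Q_i$ be the products of the scores along it and along its reverse. Both are nonzero by (A3). Put $\alpha_i=Q_i/P_i$ on $I$. Put $\alpha_i=0$ elsewhere, which represents the inactive samples by (A2).

If $i,j\in I$ and $a_{ij}\neq0$, then also $a_{ji}\neq0$, so the two chains have the same first index. As in Eqn. (4), we obtain $P_ia_{ij}Q_j=Q_ia_{ji}P_j$. Together with (A3), this shows that $S=(a_{ij}/\alpha_i)_{i,j\in I}$ is symmetric.

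Let $k=(\phi_i/\alpha_i)_{i\in I}$. Since the inputs are distinct, there is a continuous $v:\mathbb R^d\to\mathbb R^I$ with $v(x_i)=e_i$ for $i\in I$. The kernel
$$K(x,z)=v(x)^\top k(z)+k(x)^\top v(z)-v(x)^\top Sv(z)$$
is continuous and symmetric. For $i\in I$, the identity $k(x_i)=Se_i$ gives $K(x_i,\cdot)=\phi_i/\alpha_i$, and in particular $K(x_i,x_i)\neq0$. By (A5), Sylvester's criterion applies to $S$ on $\{i:\alpha_i>0\}$ and to $-S$ on $\{i:\alpha_i<0\}$. This gives the two semidefiniteness conditions.

Conversely, assume the stated form. A sample is active iff $\alpha_i\neq0$, and (A1)–(A4) follow by substitution. A determinant in (A5) is zero unless $T\subseteq I$. In that case, divide row $i$ by $|\alpha_i|$ and list the indices with positive importance first. The resulting matrix is
$$N=\begin{pmatrix}X&Y\\-Y^\top&Z\end{pmatrix},$$
with $X$ and $Z$ positive semidefinite. Thus $c^\top Nc\ge0$ for all $c$, so $\det(t\,\mathrm{Id}+N)$ has no root $t>0$. It is positive for large $t$, and hence $\det N\ge0$. $\blacksquare$
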